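# Limits of Preconditioned Proximal Point Algorithms: An Exponential Space Lower Bound in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, and Wang recently proved that their Halpern-type preconditioned proximal point (HPPP) algorithm converges to the $\mathcal M$-projection of its anchor. They noted that no comparable description is available for the preconditioned proximal point (PPP) method. We show that no efficiently computable description exists, even in bounded dimension. We consider the Chambolle–Pock splitting of solvable linear programs with at most $N$ variables and $N$ constraints, where $N$ is a large absolute constant. Approximating one coordinate of the limit to constant absolute accuracy is PSPACE-complete when the data are binary fractions. It is EXPSPACE-complete when the data are floating-point numbers with exponents written in binary, which gives an unconditional exponential space lower bound. Both statements hold for PPP with any constant rational relaxation parameter in $(0,2)$ and for restarted HPPP with any fixed period. On the same inputs, the limit of HPPP can be approximated in polynomial time. Finally, for anchoring weights $k^{-\alpha}$, the problem passes from polynomial time to EXPSPACE-hardness as soon as $\alpha$ exceeds $1$. The hard instances are extremely badly scaled.

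## 1. Introduction

Variational models for image restoration, as well as linear programs, have the form
$$\min_{\mathbf x}\ f(\mathbf x)+g(\mathbf K\mathbf x),\tag{1.1}$$
with $f,g$ convex and $\mathbf K$ linear. For $\|\mathbf K\|\le1$, the Chambolle–Pock (CP) method [5] with unit step sizes iterates $\mathcal T=(\mathcal M+\mathcal A)^{-1}\mathcal M$, where
$$\mathcal A=\begin{pmatrix}\partial f&\mathbf K^{\mathrm T}\\-\mathbf K&\partial g^*\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}I&-\mathbf K^{\mathrm T}\\-\mathbf K&I\end{pmatrix}.$$
This is an instance of the PPP framework of Bredies et al. [3]. When (1.1) has many solutions, the algorithm decides which one is returned. Zhang, Zhang, and Wang [16] studied the HPPP iteration
$$\mathbf u^{k+1}=\mu_{k+1}\mathbf a+(1-\mu_{k+1})\mathcal T\mathbf u^k.\tag{1.2}$$
For a class of weights that includes $\mu_k=k^{-\alpha}$ with $0<\alpha\le1$, they identified its limit as
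$$P^{\mathcal M}(\mathbf a)=\arg\min_{\mathbf u\in\operatorname{Fix}(\mathcal T)}\|\mathbf u-\mathbf a\|_{\mathcal M}.$$
In [16, section 4.1] they point out that a quantitative description of the PPP limit is missing. They also recommend restarting HPPP, as Lu and Yang [12] do for linear programming, but do not identify the restarted limit. We ask how far their description can be extended.

Bauschke et al. [2] showed that PPP converges to $P^{\mathcal M}(\mathbf u^0)$ when the fixed-point set of the reduced operator is affine. On the negative side, Dauber et al. [7] gave convex problems on which the output of gradient methods is not explained by a regularizer. The closest results to ours are computational. Fearnley and Savani [8] proved that finding the solution selected by Dantzig's simplex method is PSPACE-complete. Chatziafratis, Roughgarden, and Wang [6] encoded polynomial-space computations in online gradient descent. In both reductions the dimension grows with the input, and intractability depends on an unproved separation of complexity classes. We know of no earlier lower bound for the PPP limit that holds in bounded dimension or without such an assumption.

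Bounded dimension presents a specific obstacle. Piecewise affine maps of the plane can simulate Turing machines [11], but they read the tape by magnifying the digits of a real number. The operator $\mathcal T$ is nonexpansive and cannot magnify anything. Our construction therefore stores no tape. It runs through a very long list of permutations of five objects, following Barrington [1] and Cai and Furst [4], and computes each permutation from the phases of boundedly many oscillators.

We make three contributions.

1. **Fixed dimension.** For linear programs of a fixed, sufficiently large size, approximating a coordinate of the limit is PSPACE-complete. This covers PPP with constant relaxation and restarted HPPP with fixed period (Theorem 3.3).
2. **Unconditional separation.** For floating-point data with binary exponents, the same problem is EXPSPACE-complete and requires exponential space. The limit of HPPP needs only polynomial time (Proposition 3.1).
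3. **Sharpness of the weights.** The lower bounds also hold for (1.2) with $\mu_k=k^{-\alpha}$ and any $\alpha>1$ (Proposition 3.4).

Section 2 fixes notation and recalls two results from complexity theory. Section 3 states the main results, and section 4 constructs the hard instances. Section 5 concludes. Routine estimates are proved in the appendices.

## 2. Preliminaries

### 2.1. Preconditioned proximal point

Throughout, (1.1) is a linear program
$$\min\ \langle\mathbf c,\mathbf x\rangle\quad\text{subject to}\quad(\mathbf K\mathbf x)_i\le b_i\ \ (i\in\mathcal I),\qquad(\mathbf K\mathbf x)_i=b_i\ \ (i\notin\mathcal I),\tag{2.1}$$
which has an optimal solution and satisfies $\|\mathbf K\|\le1$. For $\mathbf u=(\mathbf x,\mathbf y)$, the point $\mathcal T\mathbf u=(\hat{\mathbf x},\hat{\mathbf y})$ is
$$\hat{\mathbf x}=\mathbf x-\mathbf c-\mathbf K^{\mathrm T}\mathbf y,\qquad\hat{\mathbf y}=\Pi\big(\mathbf y+\mathbf K(2\hat{\mathbf x}-\mathbf x)-\mathbf b\big),\tag{2.2}$$
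where $\Pi$ takes positive parts of the coordinates in $\mathcal I$. The polyhedron $\operatorname{Fix}(\mathcal T)$ is described by the constraints of (2.1) together with
$$\mathbf y_{\mathcal I}\ge\mathbf 0,\qquad\mathbf c+\mathbf K^{\mathrm T}\mathbf y=\mathbf 0,\qquad\langle\mathbf c,\mathbf x\rangle+\langle\mathbf b,\mathbf y\rangle\le0.$$

The operator $\mathcal T$ is firmly nonexpansive for the seminorm $\|\mathbf u\|_{\mathcal M}=\langle\mathcal M\mathbf u,\mathbf u\rangle^{1/2}$ [3]. The triangular inverse $(\mathcal M+\mathcal A)^{-1}$ is $\sqrt6$-Lipschitz and $\|\mathcal M\|\le2$, so
$$\|\mathcal T\mathbf u-\mathcal T\mathbf v\|\le4\|\mathbf u-\mathbf v\|_{\mathcal M}.\tag{2.3}$$
Write $(\mathbf d_x,\mathbf d_y)=\mathcal M(\mathbf u-\mathcal T\mathbf u)$. Then (2.2) gives
$$\mathbf d_x=\mathbf c+\mathbf K^{\mathrm T}\hat{\mathbf y},\qquad\mathbf K\hat{\mathbf x}+\mathbf d_y\le\mathbf b,\tag{2.4}$$
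with equality in row $i$ whenever $i\notin\mathcal I$ or $\hat y_i>0$. We put $\rho(\mathbf u)=\|\mathbf u-\mathcal T\mathbf u\|_{\mathcal M}$.

**Definition 2.1.** A *stationary scheme* is an iteration $\mathbf u^{k+1}=\mathcal S\mathbf u^k$ of one of two types.

- *PPP:* $\mathcal S=(1-\lambda)I+\lambda\mathcal T$, with fixed rational $\lambda\in(0,2)$. In this case we set $q=1$.
- *Restarted HPPP with fixed period $q$:* $\mathcal S\mathbf u=\mathbf w_q$, where $\mathbf w_0=\mathbf u$ and $\mathbf w_j=(\mathbf u+j\mathcal T\mathbf w_{j-1})/(j+1)$.

**Lemma 2.2.** *Every stationary scheme has the following properties.*

(i) *$\mathcal S$ is $\mathcal M$-nonexpansive. There is $\kappa_0>0$, depending only on $\lambda$ or $q$, such that*
$$\|\mathcal S\mathbf u-\mathbf u^*\|_{\mathcal M}^2\le\|\mathbf u-\mathbf u^*\|_{\mathcal M}^2-\kappa_0\rho(\mathbf u)^2\qquad\text{for all }\mathbf u^*\in\operatorname{Fix}(\mathcal T).$$

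(ii) *$\rho(\mathcal S\mathbf u)\le\rho(\mathbf u)$. Moreover, $\mathcal S\mathbf u=\mathbf u-\sum_{j<q}h_j(\mathbf w_j-\mathcal T\mathbf w_j)$ with constants $h_j>0$ and points satisfying $\rho(\mathbf w_j)\le\rho(\mathbf u)$ and $\|\mathbf w_j-\mathbf u\|_{\mathcal M}\le q\rho(\mathbf u)$.*

(iii) *$\mathbf u^k$ and $\mathcal T\mathbf u^k$ converge to a common point $\mathbf u^\infty\in\operatorname{Fix}(\mathcal T)$.*

The proof is in Appendix A.

### 2.2. Encoding of the data

All input numbers have the form $m2^e$ with integers $m,e$, and $m$ is written in binary. In the *standard encoding*, $e$ is written in unary, which amounts to using ordinary binary fractions. In the *floating-point encoding*, $e$ is written in binary.

**Lemma 2.3.** *Given a sum of boundedly many floating-point numbers, one can find its sign and approximate it to relative error $2^{-l}$ in time polynomial in the input length and $l$.*

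*Proof.* Discard zero terms and compare the two terms of largest modulus. If their ratio exceeds $2^{l+1}$ times the number of terms, return the larger. Otherwise their exponents differ by at most $l+O(1)$ plus the lengths of their mantissas. Add them exactly and repeat. There are boundedly many rounds. ∎

### 2.3. Two results from complexity theory

**Lemma 2.4** (Barrington [1], Cai and Furst [4]). *For every language $\mathcal L\in\mathrm{PSPACE}$ there are a polynomial $p$ and a polynomial-time computable function $\varpi(w,i)\in S_5$ with the following property. Applying $\varpi(w,0),\dots,\varpi(w,2^{p(|w|)}-1)$ in order gives the identity if $w\in\mathcal L$ and a $5$-cycle otherwise.*

**Lemma 2.5** (Wrathall [15]; see [9, Chapter V]). *Suppose that a relation on nonnegative integers is decidable in time linear in the total binary length of its arguments. Then it is defined by a bounded arithmetic formula, that is, one built from polynomial inequalities, Boolean connectives, and quantifiers with polynomial bounds.*

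## 3. Complexity of the limit

Fix an algorithm. The problem $\mathrm{LIMIT}_N$ takes as input a program (2.1) with at most $N$ variables and $N$ constraints, and an initial point $\mathbf u^0$. For (1.2) we take $\mathbf a=\mathbf u^0$. The last primal coordinate of the limit is promised to be at most $1/4$ or at least $3/4$, and the task is to decide which.

### 3.1. The limit of HPPP

**Proposition 3.1.** *Fix $N$, and let the weights satisfy the conditions of [16, Theorem 3.1], for example $\mu_k=k^{-\alpha}$ with $0<\alpha\le1$. In either encoding, every coordinate of the limit of (1.2) can be computed to relative error $2^{-l}$ in time polynomial in the input length and $l$. In particular, $\mathrm{LIMIT}_N$ is solvable in polynomial time.*

*Proof.* By [16, Theorem 3.1 and Proposition 3.2], the limit is the unique minimizer of $\|\mathbf u-\mathbf a\|_{\mathcal M}^2$ on the polyhedron $\operatorname{Fix}(\mathcal T)$. By convexity, it is also the unique minimizer on the affine set defined by its active constraints. Enumerate the possible active sets, solve the linear optimality systems by elimination, and keep the best feasible point. This takes boundedly many arithmetic operations and comparisons. Every intermediate value is a quotient of two sums of boundedly many floating-point numbers, so Lemma 2.3 applies. ∎

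### 3.2. The limits of PPP and restarted HPPP

Fix a universal Turing machine that simulates each machine with a constant-factor overhead in space. Call a pair $(w,s)$ with $s\ge|w|\ge1$ *accepted* if this machine accepts the word $w$ within space $s$.

**Theorem 3.2.** *There is an absolute constant $N$ with the following property. Fix a stationary scheme and constants $\beta\in(0,1]$ and $\eta>0$. From $(w,s)$ one can compute, in time polynomial in $|w|+\log s$, a program (2.1) and a point $\mathbf u^0$ in the floating-point encoding such that:*

(i) *there are at most $N$ variables and $N$ constraints, $\mathbf c=\mathbf 0$, $\|\mathbf K\|\le1/2$, and $\mathbf 0\in\operatorname{Fix}(\mathcal T)$;*

(ii) *every entry is $m2^e$, where $m$ has $O(|w|)$ bits and $|e|\le s^{O(1)}$;*

(iii) *the last primal coordinate of $\mathbf u^\infty$ is at least $0.9$ if $(w,s)$ is accepted, and is $0$ otherwise;*

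(iv) *$\rho(\mathbf u^0)^\beta\|\mathbf u^0\|_{\mathcal M}^{1-\beta}\le\eta$.*

Section 4 proves this theorem. We first derive its consequences.

**Theorem 3.3.** *Let $N$ be as in Theorem 3.2, and fix a stationary scheme.*

(i) *In the standard encoding, $\mathrm{LIMIT}_N$ is PSPACE-complete.*

(ii) *In the floating-point encoding, $\mathrm{LIMIT}_N$ is EXPSPACE-complete. On inputs of length $n$ it is solvable in space $2^{O(n)}$, and there is $c_0>0$ such that it is not solvable in space $2^{c_0n}$.*

*Proof.* Lemma B.1 gives membership in PSPACE for the standard encoding. Rewriting the exponents in unary then gives the bound $2^{O(n)}$ in (ii).

For hardness, apply Theorem 3.2 with $s$ polynomial in $|w|$ in case (i), and with $\log s$ polynomial in $|w|$ in case (ii). The resulting instances have polynomial length in the respective encodings.

By the space hierarchy theorem, some language is decidable in space $2^n$ but not in space $O(2^{n/2})$. For this language we take $|w|=O(n)$ and $s=O(2^n)$. By Theorem 3.2(ii), the floating-point instance has length $O(n)$. This proves the last assertion. ∎

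### 3.3. Faster decay of the weights

**Proposition 3.4.** *Let $\mu_k\in[0,1]$ satisfy $\mu_k=O(k^{-\alpha})$ for some $\alpha>1$. Then the hardness statements and the space lower bound of Theorem 3.3 hold for (1.2).*

*Proof.* Choose $0<\beta<\min\{1,\alpha-1\}$, so that $C=\sum_jj^\beta\mu_j<\infty$. Take the instance of Theorem 3.2 for $\mathcal S=\mathcal T$. On it, $\|\cdot\|\le\sqrt2\|\cdot\|_{\mathcal M}$.

Let $\mathbf u^k$ be generated by (1.2). Since $\mathcal T\mathbf 0=\mathbf 0$, all points $\mathcal T^j\mathbf u^k$ have $\mathcal M$-norm at most $\|\mathbf u^0\|_{\mathcal M}$. Nonexpansiveness gives
$$\|\mathbf u^{k+j}-\mathcal T^j\mathbf u^k\|_{\mathcal M}\le\sum_{i=1}^j\mu_{k+i}\|\mathbf u^0-\mathcal T^i\mathbf u^k\|_{\mathcal M}.$$
The right side tends to zero as $k\to\infty$, uniformly in $j$. Every orbit of $\mathcal T$ converges, so $\{\mathbf u^k\}$ is a Cauchy sequence. For $k=0$ the right side is at most
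$$\sum_i\mu_i\min\{i\rho(\mathbf u^0),\,2\|\mathbf u^0\|_{\mathcal M}\}\le2C\eta.$$
For small $\eta$, the limits of HPPP and PPP therefore differ by at most $0.1$. The proof of Theorem 3.3 now applies. ∎

*Remark 1.* The lower bounds persist in the degenerate case $\|\mathbf K\|=1$ used in [16]. Add a new first variable with the single constraint $x_0=0$, and start it and its multiplier at zero. They remain there, and $\mathcal M$ becomes singular.

*Remark 2.* The accuracy in $\mathrm{LIMIT}_N$ is absolute, and on our instances it is minute compared with $\|\mathbf u^0\|$. Theorem 3.2(iii) also has a scale-free reading: deciding whether a coordinate of the limit vanishes is hard. For HPPP, Proposition 3.1 decides this in polynomial time.

## 4. Construction of the hard instances

In this section, "bounded" means bounded independently of $w$ and $s$. We may assume that $s$ is large, because the finitely many remaining pairs can be assigned trivial instances with $\mathbf K=0$.

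### 4.1. Instructions

Let $\tau_0$ be the identity and $\tau_j=(j\ \ j+1)$ for $1\le j\le4$. The accepted pairs, with $s$ in unary, form a language in PSPACE. Apply Lemma 2.4 to it, and write every permutation as a product of sixteen of the $\tau_j$.

Let $X$ be the integer with binary expansion $1w$, and let $Z=2^{s^{c_1}}$ for a large fixed integer $c_1$. After padding with zeros, we obtain *instructions* $\theta(i)$ such that:

- $\theta(i)\in\{0,\dots,4\}$ for $i<Z-1$, $\theta(Z-1)=5$, and $\theta(i)=0$ for $i\ge Z$;
- a token that starts at position $1$ and is moved by $\tau_{\theta(0)},\dots,\tau_{\theta(Z-2)}$ ends at position $1$ if and only if $(w,s)$ is accepted.

For large $c_1$, each relation "$\theta(i)=j$" between $X,Z,i$ is decidable in linear time, since the length of $Z$ dominates the polynomial running time. Lemma 2.5 gives five fixed bounded formulas for $j=1,\dots,5$.

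Introduce existentially quantified variables for $X$, $Z$, and all subterms. The only nonlinear atoms are then products $ab=c$. Replace each by
$$\exists o,e,e':\quad o=1,\quad e=a+b,\quad e'=c+1,\quad e^2+c^2+o^2-a^2-b^2-e'^2=0.\tag{4.1}$$
For $i\le2Z$, all values needed are at most $D=Z^{c_2}$, with $c_2$ fixed. Restrict every quantifier to values at most $D$, put $B=D^4$, and pass to prenex form. For $i=d_{l+1}\le2Z$, each relation becomes
$$\mathsf Q_ld_l\cdots\mathsf Q_1d_1\ \Psi(d_1,\dots,d_{l+1}),\qquad d_1,\dots,d_l\in\{0,\dots,B-1\}.\tag{4.2}$$
Here $l$ is bounded and, after adding dummy quantifiers, common to the five formulas. The formula $\Psi$ is a fixed Boolean combination of two kinds of atoms:

- integer affine inequalities, whose constant terms may involve $X$ and $Z$;
- quadratic equations as in (4.1), conjoined with the conditions that their variables are at most $D$.

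### 4.2. Signals

Put $t_{\rm end}=4ZB^l$ and $t_*=t_{\rm end}+5$. We work with functions on $[0,t_*]$. The *sources* are
$$1,\qquad t,\qquad\sin t,\qquad\sin2t,\qquad\cos(2t/B^j)\quad(0\le j\le l+1).$$
A *circuit* is a list of sources, with repetitions allowed, followed by gates. A *signal* is a linear combination of sources and gates. A *gate* is a function
$$v(t)=\max\Big\{0,\ \max_{t'\le t}\ell_1(t'),\ \max_{t'\le t}\ell_2(t')\Big\},\tag{4.3}$$
where $\ell_1,\ell_2$ are signals formed from earlier members of the list and $\ell_1(0),\ell_2(0)\le0$.

Instruction $i$ will be executed in the window $W_i=\pi\big((i+1)B^l-1\big)+[0,\pi/2]$.

**Lemma 4.1.** *One can compute, in time polynomial in $|w|+\log s$, a circuit of bounded size with signals $\gamma_1,\dots,\gamma_5$ such that*
$$\gamma_j(t)=\begin{cases}\sin2t&\text{if }t\in W_i\text{ and }\theta(i)=j\text{ for some }i,\\0&\text{otherwise.}\end{cases}$$
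*Every coefficient is a monomial $n_0X^{n_1}Z^{n_2}$ with bounded integers $n_0,n_1,n_2$ and $n_1\ge0$.*

*Proof.* We use boundedly many operations, so all sup norms and Lipschitz constants are $Z^{O(1)}$. At each occurrence, $\kappa$ denotes a sufficiently large fixed power of $Z$.

*Step 1: maxima.* The running maximum of a signal $\varphi$ is $\varphi(0)$ plus the gate with $\ell_1=\ell_2=\varphi-\varphi(0)$.

For two signals, put $\varphi_0=\max\{\varphi(0),\psi(0)\}$, which Lemma 2.3 lets us determine. The signals $\varphi-\varphi_0+\kappa t$ and $\psi-\varphi_0+\kappa t$ are nondecreasing, so their gate equals $\max\{\varphi,\psi\}-\varphi_0+\kappa t$. Thus pointwise maxima, minima, and absolute values are available.

*Step 2: sampling.* Write $\varphi[m]=\varphi(\pi m)$. Let $\varphi^*$ be the running maximum of $\varphi-\kappa|\sin t|$. Since $|\sin t|\ge\frac2\pi\operatorname{dist}(t,\pi\mathbb Z)$,
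$$\varphi^*(t)=\max_{m'\le m}\varphi[m']\qquad\text{for }t\in[\pi m,\pi m+\pi/2].$$
At $t=\pi m$, the function $1-\cos(2t/B^j)$ vanishes if $B^j$ divides $m$, and is at least $8B^{-2j}$ otherwise. For nondecreasing $\varphi$, the signal $H_j\varphi=\big(\varphi-\kappa(1-\cos(2t/B^j))\big)^*$ therefore satisfies
$$(H_j\varphi)(t)=\varphi\big[B^j\lfloor m/B^j\rfloor\big]\qquad\text{for }t\in[\pi m,\pi m+\pi/2].\tag{4.4}$$
For general $\varphi$ we obtain (4.4) by setting $H_j\varphi=H_j(\varphi+\kappa t)-H_j(\kappa t)$.

*Step 3: atoms.* Every sample index satisfies $m<2ZB^l$. Write $m=\sum_{j=1}^{l+1}d_jB^{j-1}$ in base $B$. The signal $b_j=B^{-j}H_jt$ has $b_j[m]=\pi\lfloor m/B^j\rfloor$. Hence $b_{j-1}-Bb_j$ has samples $\pi d_j$.

The signal $\upsilon=\max\{3,(\min\{t,8-t\})^*\}$ has $\upsilon[m]=\pi$ for $m\ge1$. At $m=0$ it equals $3$, and all digits vanish. So for every integer affine form $\Lambda$ in the digits, there is a signal with samples $\upsilon\Lambda$. The samples of $1-\min\{1,\max\{0,\upsilon\Lambda\}\}$ are the truth values of $\Lambda\le0$.

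Next put $Q_j=B^2\big(1-H_{j-1}\cos(2t/B^j)\big)$, so that $Q_j[m]=B^2(1-\cos(2\pi d_j/B))$. If $d_j\le D$, Taylor's formula gives
$$\big|Q_j[m]-2\pi^2d_j^2\big|\le65\,d_j^4/B^2\le65/B\le1/6.$$
Consider a quadratic equation as in (4.1) whose variables are at most $D$. The corresponding signed sum $Q$ of six signals $Q_j$ satisfies $|Q[m]|\le1$ if the equation holds, and $|Q[m]|>2$ otherwise. Take the minimum of $\min\{1,\max\{0,2-|Q|\}\}$ and the truth values of the bounds $d_j\le D$. This gives the truth value of the quadratic atom at every sample.

Using minima, maxima, and $\varphi\mapsto1-\varphi$, we obtain a signal $\Phi_0$ whose samples are the truth values of $\Psi$.

*Step 4: quantifiers.* Let $e_j$ have as samples the truth values of $d_1=\dots=d_j=B-1$, with $e_0=1$. For a signal $\Phi$ with samples in $\{0,1\}$, put
$$O_j\Phi=\big(\min\{\Phi,e_{j-1}\}+b_j\big)^*-b_j.$$
Split the indices into consecutive blocks of length $B^j$. The samples of $b_j$ are constant on each block and increase by $\pi>1$ between blocks, so earlier blocks do not affect the maximum. Hence $O_j\Phi$ has samples in $\{0,1\}$. At the last index of a block, it equals the maximum of $\Phi$ over the $B$ indices of that block at which $e_{j-1}=1$.

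Set $\Phi_j=O_j\Phi_{j-1}$ if $\mathsf Q_j=\exists$, and $\Phi_j=1-O_j(1-\Phi_{j-1})$ if $\mathsf Q_j=\forall$. By induction, $\Phi_j[m]$ is the truth value of $\mathsf Q_jd_j\cdots\mathsf Q_1d_1\Psi$ whenever $e_j[m]=1$.

Apply this to the formula for "$\theta(i)=j$", and put $\chi_j=\min\{\Phi_l,e_l\}$. Then $\chi_j[m]=1$ exactly when $m=(i+1)B^l-1$ with $\theta(i)=j$. By (4.4), the required signal is
$$\gamma_j=\max\{0,\min\{\sin2t,H_0\chi_j\}\}.$$

Finally, each coefficient is a sum of boundedly many monomials. Replace every source and gate by boundedly many identical copies, and attach one monomial to each copy. ∎

### 4.3. A register for the token

The token must be moved very many times with almost no loss, so we move it by reflections. Represent position $i$ by $(\mathbf e_i,\mathbf e_i)\in\mathbb R^{10}$, and define the unit vectors
$$\mathbf n_j=\tfrac12(\mathbf e_j-\mathbf e_{j+1},\ \mathbf e_j-\mathbf e_{j+1})\quad(1\le j\le4),\qquad\mathbf n_5=(\mathbf e_1,\mathbf 0).$$
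For $j\le4$, reflection in $\mathbf n_j^\perp$ acts on positions as $\tau_j$.

Define a path $\mathbf U(t)=(\mathbf p(t),\mathbf r(t))\in\mathbb R^5\times\mathbb R^{10}$ starting at $(\mathbf 0,(\mathbf e_1,\mathbf e_1))$. On a window $W_i$ with $\theta(i)=j\ge1$, entered with $\mathbf r=\bar{\mathbf r}$, put
$$p_j(t)=-\langle\mathbf n_j,\bar{\mathbf r}\rangle\sin2t,\qquad\mathbf r(t)=\bar{\mathbf r}-\langle\mathbf n_j,\bar{\mathbf r}\rangle(1-\cos2t)\,\mathbf n_j,$$
and keep the other coordinates of $\mathbf p$ at zero. Outside these windows, $\mathbf U$ is constant.

Each such window reflects $\mathbf r$ in $\mathbf n_j^\perp$. Thus $-p_5$ reaches $1$ before $t_{\rm end}$ if $(w,s)$ is accepted, and $p_5\equiv0$ otherwise. Moreover, $\|\mathbf U\|=\sqrt2$ and $|p_j|\le\gamma_j$. Almost everywhere,
$$\dot{\mathbf U}=\mathbf J\mathbf U+(\mathbf F(t),\mathbf 0),\qquad\mathbf J(\mathbf p,\mathbf r)=\Big(\big(-2\langle\mathbf n_j,\mathbf r\rangle\big)_j,\ 2\sum_jp_j\mathbf n_j\Big).\tag{4.5}$$
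Here $\mathbf J$ is skew-symmetric, $|F_j|\le4$, and $F_j(t)\ne0$ only if $\gamma_j(t)=0$.

### 4.4. The linear program

We arrange *normalized variables* in levels $0,\dots,L$, with $L$ bounded.

- Level $0$ has one variable for each source. We write $v_{\rm time}$ for a variable of the source $t$.
- Levels $1,\dots,L-3$ hold the gates of Lemma 4.1, in order.
- Level $L-2$ holds a timer $v_{L-2}$, which represents the gate $\max\{0,t-t_{\rm end}\}$.
- Level $L-1$ holds $p_1,\dots,p_5$.
- Level $L$ holds the output $v_L$.

Let $\Gamma=Z^{2c_3}$, where the integer $c_3$ will be chosen large. Put
$$\delta=\Gamma^{-1/2},\qquad\epsilon=\Gamma^{-\lceil(2L+5)/\beta\rceil}.$$
Reading signals as linear forms in the variables, we impose the inequalities
$$\begin{aligned}&\ell_1(\mathbf v)\le v_i,\quad\ell_2(\mathbf v)\le v_i&&\text{for each gate (4.3)},\\&v_{\rm time}-t_{\rm end}\le v_{L-2},\\&\pm p_j\le\gamma_j(\mathbf v)+\delta,\quad-p_5\le2&&(1\le j\le5),\\&-2p_5-1-v_{L-2}\le v_L.\end{aligned}\tag{4.6}$$
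Write row $a$ as $\Lambda_a\le0$. It contains exactly one variable of its highest level, with coefficient $\pm1$. We say that the row *belongs* to that level.

We also impose equations $\mathbf E\mathbf v=\mathbf 0$. The register contributes the ten equations $2\sum_jp_j\mathbf n_j=\mathbf 0$, whose multipliers start at $(\mathbf e_1,\mathbf e_1)$. Each source variable $v$ contributes an equation $\omega v=0$ with multiplier $r$, as follows.

| Source | $\omega$ | Initial $(v,r)$ |
|---|---|---|
| $\cos\omega t$, including $1$ | $\omega$ | $(1,0)$ |
| $\sin\omega t$ | $\omega$ | $(0,-1)$ |
| $t$ | $1/\Gamma$ | $(0,-\Gamma)$ |

All other variables and multipliers start at zero.

The actual variables $\mathbf x$ and the actual multipliers $\mathbf r$ of the equations are obtained by multiplying the normalized ones on level $i$ by $\Gamma^{L-i}$. This scaling makes the effect of each level on the earlier ones small. Then (4.6) reads $\mathbf G\mathbf x\le\mathbf b'$, and we set
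$$\mathbf c=\mathbf 0,\qquad\mathbf K=\begin{pmatrix}\mathbf G/\Gamma\\\epsilon\mathbf E\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}\mathbf b'/\Gamma\\\mathbf 0\end{pmatrix}.$$
We have $\mathbf b'\ge\mathbf 0$, and $\|\mathbf K\|\le1/2$ for large $c_3$. Hence Theorem 3.2(i) and (ii) hold.

Put $\rho_0=\epsilon\Gamma^{L+1}$. The initial point satisfies (4.6), and $\|\mathbf u^0\|=O(\Gamma^{L+1})$. By (2.2) and Lemma 2.2(ii),
$$\rho(\mathbf u^k)\le\rho(\mathbf u^0)=O(\epsilon\|\mathbf u^0\|)=O(\rho_0).\tag{4.7}$$
The quantity in Theorem 3.2(iv) is $O(\epsilon^\beta\Gamma^{L+1})=O(1/\Gamma)$, which proves that assertion.

### 4.5. Convergence analysis

Let $h=\epsilon\sum_jh_j$ and $t_k=kh$. Let $\mathbf V^k$ be the normalized primal part of $\mathcal T\mathbf u^k$, and let $\mathbf R^k$ be the normalized multipliers of the equations in $\mathbf u^k$.

For a row $a$ belonging to level $i$, let $\mathbf g_a$ be the gradient of $\Lambda_a$ with its entries on each level $i'\le i$ multiplied by $\Gamma^{-2(i-i')}$.

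**Lemma 4.2.** *There are numbers $\nu_a^k\ge0$ such that the following hold uniformly for all $k\ge0$.*

(i) *With $\|\boldsymbol\xi^k\|=O(\epsilon\rho_0)$,*
$$\mathbf V^{k+1}=\mathbf V^k-\mathbf E^{\mathrm T}(h\mathbf R^k+\boldsymbol\xi^k)-\sum_a\nu_a^k\mathbf g_a,\qquad\mathbf R^{k+1}=\mathbf R^k+h\mathbf E\mathbf V^k+O(\epsilon\rho_0).$$

(ii) *$\Lambda_a(\mathbf V^k)\le1/\Gamma$. If $\nu_a^k>0$, then $\Lambda_a(\mathbf V^k)$ and $\Lambda_a(\mathbf V^{k+1})$ are at least $-1/\Gamma$.*

(iii) *The one-step increments of $\mathbf V^k$, $\mathbf R^k$, and $\nu_a^k$ are $O(\rho_0)$, and $\nu_a^0=O(\rho_0)$.*

*Proof.* Since $\|\mathbf K\|\le1/2$, the two norms are equivalent. By Lemma 2.2(ii) and (4.7), all points $\mathbf w_j$ and $\mathcal T\mathbf w_j$ of step $k$ lie within $O(\rho_0)$ of $\mathbf u^k$, and so does $\mathbf u^{k+1}$.

Since $\mathbf c=\mathbf 0$, the primal part $\mathbf z^k$ of $\mathcal T\mathbf u^k$ equals that of $\mathcal M\mathbf u^k$. Let $(\hat{\mathbf y}_j,\hat{\mathbf r}_j)$ be the multipliers of the inequalities and equations in $\mathcal T\mathbf w_j$. Applying $\mathcal M$ to the formula in Lemma 2.2(ii) and using (2.4), we get
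$$\mathbf z^{k+1}=\mathbf z^k-\sum_jh_j\big(\mathbf G^{\mathrm T}\hat{\mathbf y}_j/\Gamma+\epsilon\mathbf E^{\mathrm T}\hat{\mathbf r}_j\big).$$
For a row $a$ belonging to level $i$, put $\nu_a^k=\Gamma^{-1-2(L-i)}\sum_jh_j(\hat{\mathbf y}_j)_a$. Each equation involves only one level, so normalizing gives the first formula in (i). The second follows from (2.2).

By (2.4), the inequalities in (ii) hold with error $O(\Gamma\rho_0)$, which is less than $1/\Gamma$. Assertion (iii) follows from the first paragraph, since the multipliers of the inequalities start at zero. ∎

Let $\mathcal P$ denote any quantity bounded by a fixed power of $Z$ whose exponent does not depend on $c_3$. Only boundedly many such quantities occur. We choose $c_3$ so that all of them are at most $\Gamma^{1/4}$. Put $k_*=\lfloor t_*/h\rfloor$, and let $\mathbf U^k$ be the register part of $(\mathbf V^k,\mathbf R^k)$, with primal coordinates $P_j^k$.

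**Lemma 4.3.** *For $0\le k\le k_*$, each coordinate of $\mathbf V^k$ on levels $0,\dots,L-2$ is within $\mathcal P/\Gamma$ of the value of its source or gate at $t_k$. Moreover, $\|\mathbf U^k-\mathbf U(t_k)\|\le1/100$.*

*Proof.* Let $\Sigma_k=\sum_{k'<k}\sum_a\nu_a^{k'}$. Suppose that $\Sigma_{\bar k}\le\Gamma$ for some $\bar k\le k_*$. We show that the conclusions hold for all $k\le\bar k$ and that $\Sigma_{\bar k}\le\Gamma/3$. Lemma 4.2(iii) then gives $\Sigma_{\bar k+1}\le2\Sigma_{\bar k}+O(\rho_0)\le\Gamma$, so the lemma follows by induction from $\Sigma_0=0$.

In the recursion for one level, call *perturbations* the terms $O(\epsilon\rho_0)$ and the contributions of rows belonging to higher levels. Up to step $\bar k$, their norms sum to at most
$$O(t_*\rho_0)+\mathcal P\,\Gamma^{-2}\Sigma_{\bar k}\le\mathcal P/\Gamma.\tag{4.8}$$
The squared one-step increments sum to at most
$$O(k_*\rho_0^2)=O(t_*\epsilon\Gamma^{2L+2})\le\mathcal P/\Gamma.\tag{4.9}$$

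*Step 1: sources.* For a source, $\zeta^k=V^k+\mathrm iR^k$ satisfies $\zeta^{k+1}=(1+\mathrm i\omega h)\zeta^k$ up to perturbations. Its initial value is within $O(\rho_0)$ of the tabulated one. For $k\le k_*$ we have $|1+\mathrm i\omega h|^k\le2$ and
$$|(1+\mathrm i\omega h)^k-e^{\mathrm i\omega t_k}|=O(ht_*).$$
By (4.8), $V^k$ is within $\mathcal P/\Gamma$ of $\cos\omega t_k$, $\sin\omega t_k$, or $\Gamma\sin(t_k/\Gamma)$, respectively. The last differs from $t_k$ by at most $t_*^3/\Gamma^2$.

*Step 2: gates.* We use induction on the level and the argument of Skorokhod's reflection lemma [14]. Let $v$ be a gate with $\ell=\max\{\ell_1,\ell_2\}$; for the timer, $\ell=t-t_{\rm end}$. Let $m^k$ be the sum of $\nu_a^{k'}$ over $k'<k$ and the rows belonging to its level. The sequence $m^k$ starts at zero and is nondecreasing. By (4.8), the corresponding coordinate satisfies $|V^k-m^k|\le\mathcal P/\Gamma$.

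Lemma 4.2(ii) and the estimates for the lower levels give
$$m^k\ge\ell(t_k)-\mathcal P/\Gamma,\qquad\text{and}\qquad m^k\le\ell(t_k)+\mathcal P/\Gamma\ \text{ whenever }m^k>m^{k-1}.$$
Apply the first inequality at all earlier indices and the second at the last index of increase. It follows that $m^k$ is within $\mathcal P/\Gamma$ of $\max\{0,\max_{k'\le k}\ell(t_{k'})\}$, which is within $\mathcal Ph$ of $v(t_k)$. This proves the estimate for $V^k$, and also $m^k\le\mathcal P$.

*Step 3: multipliers of the register.* By Steps 1 and 2, the linear form $\gamma_j(\mathbf V^k)$ is within $\delta/4$ of $\gamma_j(t_k)$. Let $a$ be a register row in which $p_j$ has coefficient $\varsigma_a=\pm1$. Lemma 4.2(ii) gives
$$|P_j^k|\le\gamma_j(t_k)+2\delta,\qquad\nu_a^k>0\ \Longrightarrow\ \varsigma_aP_j^k\ge\gamma_j(t_k)+\delta/2.\tag{4.10}$$
The implication also covers the row $-p_5\le2$, because $\gamma_5\le1$.

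Summing over the register rows, the recursion is
$$\mathbf U^{k+1}=\mathbf U^k+h\mathbf J\mathbf U^k-\sum_a\nu_a^k\varsigma_a(\mathbf e_{j(a)},\mathbf 0)+\mathbf d^k,$$
where $\mathbf d^k$ collects the perturbations. Since $\mathbf J$ is skew-symmetric, (4.10) implies
$$\|\mathbf U^{k+1}\|^2\le\|\mathbf U^k\|^2-\delta\sum_a\nu_a^k+2\|\mathbf U^k\|\|\mathbf d^k\|+\|\mathbf U^{k+1}-\mathbf U^k\|^2.$$
We have $\|\mathbf U^0\|^2=2+O(\rho_0)$. By (4.8), (4.9), and induction on $k$, we get $\|\mathbf U^k\|\le2$. The register rows thus contribute at most $4/\delta$ to $\Sigma_{\bar k}$.

*Step 4: accuracy of the register.* We compare with (4.5) by the monotonicity argument for sweeping processes [13]. Put $\mathbf D^k=\mathbf U^k-\mathbf U(t_k)$ and expand $\|\mathbf D^{k+1}\|^2-\|\mathbf D^k\|^2$.

- The term $\langle\mathbf D^k,\mathbf J\mathbf D^k\rangle$ vanishes.
- Each term $-\nu_a^k\varsigma_a(P_j^k-p_j(t_k))$ is nonpositive, by (4.10) and $|p_j|\le\gamma_j$.
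- If $F_j$ is nonzero somewhere on $[t_k,t_{k+1}]$, then $\gamma_j(t_k)\le2h$, and so $|P_j^k-p_j(t_k)|\le3\delta$. Thus $\mathbf F$ contributes $O(h\delta)$.
- The remaining terms are $O(\|\mathbf d^k\|+\rho_0^2)$.

Summing gives $\|\mathbf D^k\|^2\le O(t_*\delta)+\mathcal P/\Gamma\le10^{-4}$.

*Step 5: the output.* The coordinate $V_L^k$ is exactly the accumulated multiplier of the last row of (4.6). By Lemma 4.2(ii) and the estimates above, it is at most $4$ after every increase. Altogether,
$$\Sigma_{\bar k}\le\mathcal P+4\Gamma^{1/2}+4\le\Gamma/3,$$
which closes the induction. ∎

*Proof of Theorem 3.2.* Only (iii) remains. The variables $v_{L-2}$ and $v_L$ occur in no equation, and their coefficients in every $\Lambda_a$ are nonpositive. By Lemma 4.2(i), $V_{L-2}^k$ and $V_L^k$ start at zero and are nondecreasing for all $k$. Level $L$ has scale $1$, so $V_L^k$ converges to the last primal coordinate of $\mathbf u^\infty$.

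Suppose that $(w,s)$ is accepted. Choose $t_k$ nearest to the time at which $-p_5=1$. The timer vanishes there. Lemmas 4.3 and 4.2(ii) give
$$V_L^k\ge-2P_5^k-1-V_{L-2}^k-1/\Gamma\ge0.9,$$
and this bound passes to the limit.

Suppose that $(w,s)$ is not accepted. For $k\le k_*$ we have $|P_5^k|\le1/100$, so the last row of (4.6) has slack at least $0.9$. For $k\ge k_*$ we have $V_{L-2}^k\ge V_{L-2}^{k_*}\ge4.9$, while $-P_5^k\le2+1/\Gamma$ by Lemma 4.2(ii). The slack is then greater than $1$. The multiplier of this row therefore vanishes at every step, and $V_L^k=0$ for all $k$. ∎

## 5. Conclusions

For linear programs of bounded size, the limit of HPPP is obtained with boundedly many arithmetic operations. Once the size exceeds an absolute constant, removing the anchor, restarting with a fixed period, or using weights $k^{-\alpha}$ with $\alpha>1$ makes the limit EXPSPACE-hard to approximate for floating-point data. In these cases, no description of the limit can be evaluated in polynomial space.

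We have not computed the constant $N$, and our instances rely on extreme scaling. The results do not cover adaptive restarts or a prescribed operator such as the discrete gradient in total variation models. Those cases, and the smallest dimension in which hardness occurs, are left open.

## Appendix A. Stationary schemes

*Proof of Lemma 2.2.* For PPP, firm nonexpansiveness gives (i) with $\kappa_0=\lambda(2-\lambda)$. Assertion (ii) holds with $\mathbf w_0=\mathbf u$ and $h_0=\lambda$, because $\lambda\rho(\mathbf u)=\|\mathbf u-\mathcal S\mathbf u\|_{\mathcal M}$ and $\mathcal S$ is nonexpansive.

For restarted HPPP, each $\mathbf w_j$ is a nonexpansive function of $\mathbf u$. Firm nonexpansiveness at the first step and convexity at every step give, for $j\ge1$,
$$\|\mathbf w_j-\mathbf u^*\|_{\mathcal M}^2\le\|\mathbf u-\mathbf u^*\|_{\mathcal M}^2-\frac{\rho(\mathbf u)^2}{j+1}.$$
This proves (i).

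Put $\rho=\rho(\mathbf u)$. We claim that $\|\mathbf w_j-\mathbf w_{j-1}\|_{\mathcal M}\le\rho/2$. This is clear for $j=1$. If it holds up to index $i$, then $\|\mathcal T\mathbf w_i-\mathbf u\|_{\mathcal M}\le(i+2)\rho/2$. The claim follows by induction from
$$\mathbf w_j-\mathbf w_{j-1}=\frac j{j+1}(\mathcal T\mathbf w_{j-1}-\mathcal T\mathbf w_{j-2})+\frac{\mathcal T\mathbf w_{j-2}-\mathbf u}{j(j+1)}.$$
Consequently,
$$\rho(\mathbf w_j)\le\frac{\|\mathbf u-\mathcal T\mathbf w_j\|_{\mathcal M}+j\|\mathbf w_{j-1}-\mathbf w_j\|_{\mathcal M}}{j+1}\le\rho.$$
Telescoping $(j+1)(\mathbf w_j-\mathbf u)=j(\mathbf w_{j-1}-\mathbf u)-j(\mathbf w_{j-1}-\mathcal T\mathbf w_{j-1})$ gives (ii) with $h_j=(j+1)/(q+1)$.

For (iii), assertion (i) and (2.3) show that $\rho(\mathbf u^k)\to0$ and that $\{\mathcal T\mathbf u^k\}$ is bounded. Any cluster point $\mathbf u^\infty$ of this sequence is fixed, since $\|\mathcal T^2\mathbf u^k-\mathcal T\mathbf u^k\|\le4\rho(\mathbf u^k)$. The sequence $\|\mathbf u^k-\mathbf u^\infty\|_{\mathcal M}$ is nonincreasing and has a subsequence tending to zero.

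By (2.3), $\mathcal T\mathbf u^k\to\mathbf u^\infty$ and $\mathbf u^{k+1}-\mathbf u^\infty=\vartheta(\mathbf u^k-\mathbf u^\infty)+o(1)$, where $\vartheta=1-\lambda$ or $\vartheta=1/(q+1)$. Since $|\vartheta|<1$, we conclude that $\mathbf u^k\to\mathbf u^\infty$. ∎

## Appendix B. The upper bound

**Lemma B.1.** *For a stationary scheme and the standard encoding, $\mathbf u^\infty$ can be approximated within $1/5$ in polynomial space.*

*Proof.* Let $n$ be the input length, and let $\mathcal E$ denote quantities at most $2^{\operatorname{poly}(n)}$. The rational polyhedron $\operatorname{Fix}(\mathcal T)$ contains a point of norm at most $\mathcal E$. Lemma 2.2 and (2.3) give $\|\mathcal T\mathbf u^k\|\le\mathcal E$ and $\rho(\mathbf u^k)\le\mathcal E/\sqrt{k+1}$.

By (2.4), the point $\mathcal T\mathbf u^k=(\hat{\mathbf x},\hat{\mathbf y})$ satisfies
$$\langle\mathbf c,\hat{\mathbf x}\rangle+\langle\mathbf b,\hat{\mathbf y}\rangle=\langle\mathcal M(\mathbf u^k-\mathcal T\mathbf u^k),\mathcal T\mathbf u^k\rangle.$$
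Together with (2.4), this shows that it violates the constraints defining $\operatorname{Fix}(\mathcal T)$ by at most $\mathcal E\rho(\mathbf u^k)$.

Hoffman's theorem [10] bounds the distance to a nonempty polyhedron by a constant times the constraint violation. By Cramer's rule, this constant is at most $\mathcal E$. Hence some fixed point $\bar{\mathbf u}$ satisfies $\|\mathcal T\mathbf u^k-\bar{\mathbf u}\|\le\mathcal E\rho(\mathbf u^k)$. By (2.3) and Lemma 2.2(i),
$$\|\mathbf u^\infty-\bar{\mathbf u}\|\le4\|\mathbf u^k-\bar{\mathbf u}\|_{\mathcal M}\le\mathcal E\rho(\mathbf u^k).$$
So $\|\mathcal T\mathbf u^k-\mathbf u^\infty\|\le1/10$ for an explicit $k\le\mathcal E$.

Run these $k$ steps, rounding each iterate to polynomially many binary places. Rounding errors accumulate at most additively in the $\mathcal M$-seminorm. By (2.3), their effect on $\mathcal T\mathbf u^k$ can be made smaller than $1/10$. The rounded iterates have norm at most $\mathcal E$, since each is $\vartheta$ times its predecessor plus a vector of norm at most $\mathcal E$. The iterates and the step counter therefore fit in polynomial space. ∎

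## References

[1] D. A. Barrington, *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, J. Comput. System Sci., 38 (1989), pp. 150–164.

[2] H. H. Bauschke, W. M. Moursi, S. Singh, and X. Wang, *On the Bredies–Chenchene–Lorenz–Naldi algorithm: Linear relations and strong convergence*, arXiv:2307.09747.

[3] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, *Degenerate preconditioned proximal point algorithms*, SIAM J. Optim., 32 (2022), pp. 2376–2401.

[4] J.-Y. Cai and M. Furst, *PSPACE survives constant-width bottlenecks*, Internat. J. Found. Comput. Sci., 2 (1991), pp. 67–76.

[5] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[6] V. Chatziafratis, T. Roughgarden, and J. R. Wang, *On the computational power of online gradient descent*, in Proceedings of COLT, 2019.

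[7] A. Dauber, M. Feder, T. Koren, and R. Livni, *Can implicit bias explain generalization? Stochastic convex optimization as a case study*, arXiv:2003.06152.

[8] J. Fearnley and R. Savani, *The complexity of the simplex method*, in Proceedings of STOC, 2015.

[9] P. Hájek and P. Pudlák, *Metamathematics of First-Order Arithmetic*, Springer, 1993.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[11] P. Koiran, M. Cosnard, and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[12] H. Lu and J. Yang, *Restarted Halpern PDHG for linear programming*, arXiv:2407.16144.

[13] J.-J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations, 26 (1977), pp. 347–374.

[14] A. V. Skorokhod, *Stochastic equations for diffusion processes in a bounded region*, Theory Probab. Appl., 6 (1961), pp. 264–274.

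[15] C. Wrathall, *Rudimentary predicates and relative computation*, SIAM J. Comput., 7 (1978), pp. 194–209.

[16] S. Zhang, H. Zhang, and H. Wang, *HPPP: Halpern-type preconditioned proximal point algorithms and applications to image restoration*, arXiv:2407.13120.
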